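# Lower bounds on the predictability of grand-canonical minority games with score discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the predictability $H$ of the conventional (non-spherical) batch grand-canonical minority game with score discounting. Strategies are random and binary, producers are present, and the disincentive to trade is zero. If speculators forget at rate $\rho$, then with high probability $H\ge c\rho^2$ for all initial conditions, at any fixed number $n_s$ of speculators per information pattern. The order $\rho^2$ is exact when $n_s$ is large. For initial scores independent of the strategies, and with the thermodynamic limit taken before the long-time limit, we show that $H\ge\rho^2/16-o(1)$ as $n_s\to\infty$. In the same setting, if a fraction $q$ of the speculators has perfect memory, efficiency requires $q^2n_s\ge4\pi\rho/(2+\rho)^2-o(1)$. The threshold $n_s\sim2/q$ of the spherical game therefore does not carry over to the conventional one.

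## 1. Introduction

Letting agents forget is a small change to the minority game [1, 2], but it disables the usual theory. Simulations of the standard game show that predictability grows with the memory-loss rate [3]. For the grand-canonical minority game (GCMG) [4], Challet, De Martino, Marsili and Pérez Castillo found that discounting removes the frozen agents on which the known solutions rely [5]. Analytical work has accordingly dealt with simplified games [6, 7].

The closest such work is that of Bladon, Richardson and Galla [7], who solved a spherical GCMG by means of generating functionals and an ansatz for the stationary state. They found that uniform memory loss destroys the efficient phase. They also found that a fraction $q$ of speculators with perfect memory restores it. With one producer per pattern, their phase boundary can be written as

$$
n_s^c(q)=\frac{1+\sqrt{1+3q}}{q}\sim\frac2q\qquad(q\to0).\tag{1}
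$$

Galla and De Martino obtained related results for other kinds of heterogeneity, in games without discounting [8].

Our aim is to determine how far these conclusions extend to the conventional game, in which each agent either trades one unit or abstains. We work with producers present and at zero disincentive to trade. The first conclusion extends in a strong form: $H\ge c\rho^2$ on every trajectory (Theorem 1). The phase boundary (1) does not extend. In the usual order of limits, and for initial scores independent of the strategies, a crowded market needs $q$ of order at least $n_s^{-1/2}$ to be efficient, rather than $n_s^{-1}$ (Theorem 2). To our knowledge these are the first rigorous bounds on the predictability that discounting creates in this game.

We make no assumption about the stationary state. The main tool is a sum rule, obtained by pairing the total bid with the sum of two consecutive score vectors. Pairings of this kind are known in control theory as multipliers for odd monotone nonlinearities [9], and are related to the energy argument of Goles and Olivos for threshold networks [10]. A single forgetful speculator is essentially a leaky sigma-delta modulator, for which the effect of the leak was studied by Feely and Chua [11]. The work here lies in making the pairing quantitative for many interacting agents with random strategies.

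Section 2 defines the model. Section 3 derives the sum rule and three estimates on the disorder. Section 4 treats fixed $n_s$, and Section 5 treats crowded markets. The last section lists what remains open.

## 2. Definition of the model

There are $P$ information patterns, $N_s=n_sP$ speculators and $N_p=n_pP$ producers, with $n_s,n_p>0$ and $N=N_s+N_p$. Agent $i$ holds a strategy $R_i\in\{-1,1\}^P$, and all entries are independent fair signs. We write $b$ for the sum of the producers' strategies.

Speculator $i$ trades ($s_i=1$) if her score $u_i$ is positive, and abstains ($s_i=-1$) otherwise. In the normalisation of [7], the batch dynamics at disincentive $\varepsilon=0$ is

$$
A(t)=\frac1{\sqrt N}\Big(b+\sum_{i\le N_s}\frac{1+s_i(t)}2R_i\Big),\qquad
u_i(t+1)=(1-\rho_i)u_i(t)-\frac2{\sqrt N}R_i\cdot A(t).\tag{2}
$$

The first $N_1=(1-q)N_s$ speculators have a common rate $\rho_i=\rho\in(0,1]$. We call them *forgetful*, and put $\gamma=1-\rho$. The other $qN_s$ speculators form the *second group*. In [7] they have perfect memory, $\rho_i=0$. We shall sometimes allow them to choose their actions by another rule.

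Write $\langle f\rangle=\bar f=T^{-1}\sum_{t=1}^Tf_t$ for a time average and $|\cdot|$ for the Euclidean norm. The predictability over $T$ steps is

$$
H_T=|\langle A\rangle|^2/P,
$$

and the market is efficient if this vanishes in the long-time limit. The size of the initial scores is measured by $U=N_s^{-1}\sum_i|u_i(0)|$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $P\to\infty$ with the other parameters fixed.

We use four published facts.

* **(F1)** An $m\times P$ matrix of independent fair signs has operator norm at most $C(\sqrt m+\sqrt P)$ with probability at least $1-2e^{-P}$ [12].
* **(F2)** Given $n_s$, there are $\theta_0,c>0$ such that the following holds for large $P$ with probability at least $1-e^{-cP}$. Any $m\le\theta_0P$ speculator strategies form a matrix whose $m$ singular values are all at least $\sqrt P/2$ [13].
* **(F3)** If a random vector has independent coordinates with densities at most $K$, its orthogonal projection onto any fixed $m$-dimensional subspace has density at most $(CK)^m$ [14].
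* **(F4)** Let $\psi(y)=\mathbb E|R_1\cdot y|$ and $c_1=\sqrt{2/\pi}$. The $L^1$ Berry–Esseen bound [15] gives $\big|\psi(y)-c_1|y|\big|\le\|y\|_\infty$. Khintchine's inequality [16] gives $\psi(y)\ge|y|/\sqrt2$.

## 3. Analysis of the dynamics

### 3.1 Macroscopic variables and the sum rule

Put $D=c_1N_s$ and rescale the bid to $a_t=2\sqrt N A(t)/D$. Then $a_t=F_t+\beta_t$ with $\beta_t=B+\delta_t$, where

$$
F_t=\frac1D\sum_{i\le N_1}s_i(t)R_i,\qquad
\delta_t=\frac1D\sum_{N_1<i\le N_s}s_i(t)R_i,\qquad
B=\frac1D\Big(2b+\sum_{i\le N_s}R_i\Big).
$$

The static bias $B$ is what the speculators have to cancel. With $g=|B|$,

$$
H_T=\frac{n_s^2}{2\pi(n_s+n_p)}|\bar a|^2,\qquad
g^2\to\frac{\pi(n_s+4n_p)}{2n_s^2}\quad\text{in probability}.\tag{3}
$$

By (F1) there is a constant $L\le C(1+n_s^{-1/2})$ such that, w.h.p.,

$$
\Big|\frac1D\sum_{i\le N_s}z_iR_i\Big|\le L\Big(\frac1{N_s}\sum_iz_i^2\Big)^{1/2}\quad\text{for all }z.\tag{4}
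$$

We work on this event. In particular $|F_t|\le L$, $|\delta_t|\le L\sqrt q$ and $|a_t|\le L+g$.

From now on, scores are measured in units of $D/N$. The update then reads $u_i(t+1)=(1-\rho_i)u_i(t)-R_i\cdot a_t$. For forgetful speculators this gives

$$
u_i(t)=R_i\cdot y_t+\gamma^tu_i(0),\qquad y_{t+1}=\gamma y_t-a_t,\qquad y_0=0.\tag{5}
$$

Thus $|y_t|\le(L+g)/\rho$. Let $\Psi(y)=D^{-1}\sum_{i\le N_1}|R_i\cdot y|$ and $e_t=3\gamma^tU$. Since $s_iu_i=|u_i|$,

$$
|F_t\cdot x|\le\Psi(x)\ \text{ for all }x,\qquad F_t\cdot y_t\ge\Psi(y_t)-e_t.\tag{6}
$$

We introduce three quantities which vanish for a pure period-two alternation:

$$
w_t=y_t+y_{t+1},\qquad p_t=F_t+F_{t+1},\qquad \Delta_t=\Psi(y_{t+1})+F_t\cdot y_{t+1}.
$$

By (6), $\Delta_t\ge0$. Let $I_t$ be the set of forgetful speculators who repeat their action, $s_i(t+1)=s_i(t)$. Then also

$$
\Delta_t\ge p_t\cdot y_{t+1}\ge\frac2D\sum_{i\in I_t}|u_i(t+1)|-e_{t+1}.\tag{7}
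$$

Constants in $O(1/T)$ terms may depend on $n_s,n_p,\rho$ and $U$, but never on $P$.

**Lemma 1 (sum rule).** *Whatever the second group does,*

$$
\langle\Delta\rangle+\frac\rho2\langle|w|^2\rangle+\langle\beta\cdot w\rangle=O(1/T).\tag{8}
$$

*Moreover,*

$$
\bar w=-2\bar a/\rho+O(1/T),\qquad\bar p=2(\bar a-\bar\beta)+O(1/T).\tag{9}
$$

*Proof.* By (5), $a_t=-\frac\rho2w_t+(1-\frac\rho2)(y_t-y_{t+1})$. Hence

$$
a_t\cdot w_t=-\frac\rho2|w_t|^2+\Big(1-\frac\rho2\Big)\big(|y_t|^2-|y_{t+1}|^2\big).
$$

On the other hand, (6) gives

$$
a_t\cdot w_t=\beta_t\cdot w_t+\Delta_t+\Psi(y_t)-\Psi(y_{t+1})+O(e_t).
$$

Equate the two expressions and average. The differences telescope and $\sum_te_t\le3U/\rho$, which proves (8). Averaging (5) and $F_t=a_t-\beta_t$ gives (9). ∎

For $q=0$ the sum rule reads $2B\cdot\bar a/\rho=\langle\Delta\rangle+\frac\rho2\langle|w|^2\rangle$, up to $O(1/T)$. By (7), every agent who repeats an action at a non-zero score therefore contributes to the predictability.

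### 3.2 Undecided agents

To use this, we must exclude trajectories on which many scores stay close to zero. The randomness of the producers does so. Call $a$ a *possible bid* if $a=B+D^{-1}\sum_is_iR_i$ for some $s\in\{-1,1\}^{N_s}$.

**Lemma 2.** *Given $n_s,n_p$, an integer $k\ge1$ and $\theta\in(0,1]$, there are $\zeta,c>0$ with the following property. Let $z_i\in\mathbb R$ and $\gamma_i\in[0,1]$ be independent of the strategies. For large $P$, with probability at least $1-e^{-cP}$, for all $1\le j\le k$ and all possible bids $a^{(0)},\dots,a^{(j-1)}$, fewer than $\theta N_s$ speculators satisfy*

$$
\Big|z_i+\sum_{l<j}\gamma_i^{\,l}R_i\cdot a^{(l)}\Big|\le3\zeta.\tag{10}
$$

*Proof.* Put $m=\lfloor\min(\theta_0,\theta n_s)P\rfloor$. Condition on speculator strategies satisfying (F2). Fix $j$, the $j$ action profiles, and a set $J$ of $m$ speculators. Only $b$ is now random.

The coefficient of $R_i\cdot b$ in (10) is at least $2/D$. If (10) holds on $J$, each $R_i\cdot b$ with $i\in J$ therefore lies within $3\zeta D/2$ of a fixed number. By (F2), the projection of $b$ onto the span of these $R_i$ then lies in a fixed ball of radius $3\zeta D\sqrt{m/P}$.

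Add to $b$ an independent vector uniform on $[-1,1]^P$. For large $P$, the projection of the sum lies in a fixed ball of radius $4\zeta D\sqrt{m/P}$. The sum has independent coordinates with densities at most $N_p^{-1/2}$. An $m$-dimensional ball of radius $r$ has volume at most $(Cr/\sqrt m)^m$. So (F3) bounds the probability by

$$
(C\zeta n_s/\sqrt{n_p})^m.
$$

There are at most $k2^{(k+1)N_s}$ choices of $j$, the profiles and $J$. Since $m$ is proportional to $P$, a union bound proves the lemma for small $\zeta$. ∎

### 3.3 Delocalisation of the bids

The next two lemmas are needed mainly for Section 5. Call the game *delocalised* if, for each fixed $t$,

$$
\|F_t\|_\infty+\|\delta_t\|_\infty+\|B\|_\infty\to0\quad\text{in probability}.\tag{11}
$$

This says that no single pattern carries a finite share of the squared bid.

**Lemma 3.** *If the second group has perfect memory and the initial scores are independent of the strategies, the game is delocalised.*

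*Proof.* Hoeffding's inequality and a union bound give $\|B\|_\infty\to0$.

For each pattern $\mu$, run the game with that pattern deleted, keeping $D$ and the rescaled initial scores. Denote its actions, scores and bids by $s^{[\mu]},u^{[\mu]},a^{[\mu]}$, and set the $\mu$th coordinate of $a^{[\mu]}$ to zero. Let $d_t$ be the maximum over $\mu$ of the fraction of speculators with $s_i(t)\ne s_i^{[\mu]}(t)$. Thus $d_0=0$.

Suppose that $d_l\to0$ for all $l\le t$. The actions $s^{[\mu]}(l)$ are independent of the entries $R_i^\mu$. For either group, Hoeffding's inequality bounds $\sum_iR_i^\mu s_i^{[\mu]}(l)$ in modulus by $C\sqrt{N_s\log P}$, w.h.p. for all $\mu$. Replacing $s^{[\mu]}$ by $s$ changes the sum by at most $2d_lN_s$. This proves (11) up to time $t$.

By (4),

$$
|a_l-a_l^{[\mu]}|\le2L\sqrt{d_l}+\|a_l\|_\infty\to0
$$

uniformly in $\mu$. Then (F1) gives $\max_\mu|u(t+1)-u^{[\mu]}(t+1)|=o(\sqrt{N_s})$.

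Fix $\theta>0$ and apply Lemma 2 with $k=t+1$, $\gamma_i=1-\rho_i$ and $z_i=-\gamma_i^{t+1}u_i(0)$. Fewer than $\theta N_s$ speculators have $|u_i(t+1)|\le\zeta$. Any other speculator acts differently in the two games only if her scores differ by at least $\zeta$. Hence $d_{t+1}\le\theta+o(1)$. As $\theta$ is arbitrary, the induction is complete. ∎

### 3.4 Response of a crowded market

For $0<\eta<1$, define the asymmetric second difference

$$
S(x,y)=\Psi(y-x)-\Psi(y)+\frac{\Psi(y+\eta x)-\Psi(y)}\eta.
$$

By (6), $-F_t\cdot(y_{t+1}-x)\le\Psi(y_{t+1}-x)$ and $F_{t+1}\cdot(y_{t+1}+\eta x)\le\Psi(y_{t+1}+\eta x)$. Divide the second inequality by $\eta$, add the first, and use the lower bound in (6). This gives

$$
\Delta_t\ge p_t\cdot x-S(x,y_{t+1})-e_{t+1}/\eta\qquad\text{for all }x.\tag{12}
$$

In a crowded market the terms of the sum rule are of order $1/n_s$, so we need to control $S$ to better than that accuracy.

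**Lemma 4.** *Given $\eta\in(0,1)$ and $K\ge1$, there is an $n_0$ such that each of the following holds w.h.p.*

*(a) For a fixed set $G$ of at least $n_0P$ speculators, and all $y$,*

$$
\Big|\frac1{|G|}\sum_{i\in G}|R_i\cdot y|-\psi(y)\Big|\le\eta|y|.
$$

*(b) If $n_s\ge n_0$, then for all $|x|\le K$ and $0<|y|\le K$,*

$$
S(x,y)\le(1+\eta)^2\frac{|x|^2}{2|y|}+\eta|x|^2+\frac\eta{n_s}+C_\eta\big(\|x\|_\infty+\|y\|_\infty\big).
$$

*Proof.* (a) For a fixed unit vector $y$, the summands are independent and sub-Gaussian. A deviation of $\eta/2$ has probability at most $2e^{-c\eta^2|G|}$. By (F1), both the average and $\psi$ are $C$-Lipschitz. A union bound over a $c\eta$-net of the sphere, of size at most $(C/\eta)^P$, proves the claim.

(b) Write $n=n_s$ and

$$
X_i=|R_i\cdot(y-x)|-|R_i\cdot y|+\frac{|R_i\cdot(y+\eta x)|-|R_i\cdot y|}\eta.
$$

Convexity and the triangle inequality give $0\le X_i\le2|R_i\cdot x|$. In particular $c_1S\le N_s^{-1}\sum_{i\le N_s}X_i$.

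For $x\ne0$ put $Z=X_1/|x|$. This variable is sub-Gaussian with an absolute constant. For $0<\tau\le1$, Cauchy–Schwarz gives

$$
\mathbb Ee^{\tau Z}\le1+\tau\mathbb EZ+\tau^2\mathbb E[Z^2e^Z]\le1+\tau\mathbb EZ+C\tau^2\sqrt{\mathbb EZ}.
$$

Take $\tau=n^{-1/3}$. By Chernoff's bound, except with probability $n^{-6P}$,

$$
\begin{aligned}
\frac1{N_s}\sum_iX_i&\le\mathbb EX_1+C\tau\sqrt{|x|\,\mathbb EX_1}+\frac{6|x|\log n}{\tau n}\\
&\le(1+\eta)\mathbb EX_1+C_\eta|x|n^{-2/3}\log n.
\end{aligned}
$$

For large $n$, the pairs $(x,y)$ have an $n^{-2}$-net of size at most $n^{5P}$. The bound holds w.h.p. on this net. By (F1) it extends to all pairs at a cost of $C_\eta n^{-2}$. For large $n$, this cost and the last term above add up to at most $c_1(\eta|x|^2+\eta/n)$.

Finally, (F4) and the inequality $|y+v|\le|y|+y\cdot v/|y|+|v|^2/(2|y|)$ give

$$
\frac{\mathbb EX_1}{c_1}\le(1+\eta)\frac{|x|^2}{2|y|}+C_\eta\big(\|x\|_\infty+\|y\|_\infty\big).\qquad∎
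$$

## 4. Predictability at a fixed number of speculators

**Theorem 1.** *Fix $n_s,n_p>0$. There are $c,C>0$ such that w.h.p. the following statements hold simultaneously for all $\rho\in(0,1]$, all initial scores and all $T\ge T_0(n_s,n_p,\rho,U)$.*

*(a) If $q\le c\rho$, then $H_T\ge c\rho^2$, whatever the second group does.*

*(b) If $q=0$ and $n_s$ exceeds a constant depending only on $n_p$, then $H_T\le C\rho^2$.*

The initial scores may depend on the strategies. Since $T_0$ does not depend on $P$, the result covers both orders of the thermodynamic and long-time limits.

*Proof.* (a) By (3), it suffices to bound $|\bar a|$ below by a constant times $\rho$. We may assume $|\bar a|\le g/4$. Choose $c$ small enough that $|\delta_t|\le g/4$.

*Many agents repeat their action.* By (9), $|\bar p|\ge g-O(1/T)$. By (4), $|p_t|^2\le4L^2|I_t|/N_s$. There is therefore an integer $k=k(n_s,n_p)$ such that, for large $T$,

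$$
\langle|I_t|\rangle\ge4N_s/k.\tag{13}
$$

*Few agents are undecided.* Apply Lemma 2 with this $k$, with $\theta=k^{-2}$ and $z_i=0$, and with all $\gamma_i$ equal to a common value in $\{0,1/P,\dots,1\}$. A union bound covers all these values. Since $|R_i\cdot a|\le(L+g)\sqrt P$ for every possible bid, the conclusion extends to every common $\gamma\in[0,1]$ if $3\zeta$ is replaced by $2\zeta$.

For a forgetful speculator and $1\le j<k$,

$$
u_i(t+j)-\gamma^ju_i(t)=-\sum_{l<j}\gamma^lR_i\cdot a_{t+j-1-l}.
$$

Hence fewer than $N_s/k^2$ of them have $|u_i|\le\zeta$ at both times $t$ and $t+j$.

Consider a window of $k$ consecutive times. Let $m_i$ count the times in it at which forgetful speculator $i$ has $|u_i|\le\zeta$. Then

$$
\sum_im_i\le\sum_i\Big[1+\binom{m_i}2\Big]\le N_s+\binom k2\frac{N_s}{k^2}\le2N_s.
$$

For large $T$, the average number of forgetful speculators with $|u_i(t+1)|\le\zeta$ is thus at most $3N_s/k$.

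*Conclusion.* By (13), on average at least $N_s/k$ members of $I_t$ have $|u_i(t+1)|>\zeta$. Since $D<N_s$, (7) gives $\langle\Delta\rangle\ge2\zeta/k-O(1/T)$. Also

$$
\frac\rho2|w_t|^2+\delta_t\cdot w_t\ge-\frac{L^2q}{2\rho}.
$$

Lemma 1 now yields

$$
\frac{2g|\bar a|}\rho\ge\frac{2\zeta}k-\frac{L^2q}{2\rho}-O(1/T)\ge\frac\zeta k
$$

for small $c$ and large $T$. This proves (a).

(b) For large $n_s$ we have $g\le1/4$. Lemma 4(a) and (F4) also give $\Psi(y)\ge|y|/2$. So $a_t\cdot y_t\ge|y_t|/4-e_t$. Put $K=L+g$. Once $e_t\le1$,

$$
|y_{t+1}|^2\le\gamma^2|y_t|^2-\tfrac12\gamma|y_t|+K^2+2.
$$

Let $K'=2(K^2+2)$. If $\gamma|y_t|\ge K'$, this gives $|y_{t+1}|\le\gamma|y_t|$. Otherwise $|y_{t+1}|\le K'+K$ by (5). Hence $|y_t|\le K'+K$ after a time independent of $P$, and $|\bar a|=\rho|\bar y|+O(1/T)\le C\rho$ for large $T$. ∎

The producers are necessary: without them, the state in which everybody abstains has $H=0$.

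The theorem also has no literal counterpart in the spherical game. Suppose a point $\phi$ of the sphere solves $A=0$. For $0<\rho<1$, the scores $u(t)=\gamma^t\phi$ then form an exactly efficient trajectory of that game. In the conventional game Lemma 2 rules out this collapse of the scores.

## 5. Crowded markets

### 5.1 Uniform and heterogeneous memory-loss rates

The constant in Theorem 1 depends on $n_s$. This leaves open whether adding more speculators can compensate for memory loss. We now show that it cannot, even with the help of a small group with perfect memory.

Put $\kappa_c=\sqrt{8\rho}/(2+\rho)<1$, and define

$$
h(\rho,\kappa)=
\begin{cases}
\dfrac{\rho^2}{16}(1-\kappa)^2,&0\le\kappa\le\dfrac{2\rho}{2+\rho},\\[3mm]
\dfrac{(2+\rho)^2}{256}(\kappa_c^2-\kappa^2)^2,&\dfrac{2\rho}{2+\rho}\le\kappa<\kappa_c.
\end{cases}
$$

This function is continuous and strictly positive.

**Theorem 2.** *Fix $n_p>0$, $\rho\in(0,1]$, $\kappa\in[0,\kappa_c)$ and $\nu>0$. For all sufficiently large $n_s$ and all*

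$$
q\le\kappa\sqrt{\frac\pi{2n_s}},
$$

*the following holds. Let the initial scores be independent of the strategies, with $U$ bounded as $P\to\infty$, and let the second group have perfect memory. Then for each sufficiently large fixed $T$, w.h.p.,*

$$
H_T\ge h(\rho,\kappa)-\nu.
$$

*The same conclusion holds for any other rule of the second group under which the game is delocalised.*

The theorem covers the starts $u_i(0)=u_0$ used in [7]. Its two main consequences compare with the spherical game in opposite ways.

For uniform memory loss it gives $H\ge\rho^2/16-o(1)$. In the oscillatory phase of [7], the magnetisation and the persistent correlation tend to zero as $n_s\to\infty$, and $1+\chi\to2/\rho$. Their formula for $H$ then tends to exactly $\rho^2/16$. The spherical value is thus an asymptotic lower bound for the conventional game.

For a mixed population, efficiency requires

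$$
q^2n_s\ge\frac{4\pi\rho}{(2+\rho)^2}-o(1)\qquad(n_s\to\infty).\tag{14}
$$

At $\rho=1/2$, the value simulated in [7], the constant is about $1.005$. The exponent of $q$ differs from that in (1). To see why, note that the spherical constraint lets the agents with perfect memory take over the whole norm, and so hold positions of order $q^{-1/2}$. In the conventional game they can trade only one unit each.

### 5.2 Proof of Theorem 2

By Lemma 3 we may assume that the game is delocalised. We choose $\eta$ small, then $n_s$ large, then $T$ large, and finally let $P\to\infty$. In this proof $C$ depends only on $\rho$.

By (3), w.h.p. $1/n_s\le g^2\le2/n_s$. At fixed $T$, the vectors $y_t,p_t,\beta_t$ and their averages have sup norms tending to zero. The sup-norm errors in (F4) and Lemma 4 are therefore $o(1)$.

**Step 1: the second group has a small bid.** If $\kappa=0$, then $\delta_t=0$. Otherwise, enlarge the second group to a fixed set $G$ of $\lceil\kappa\sqrt{\pi/(2n_s)}\,N_s\rceil$ speculators. For large $n_s$, Lemma 4(a) applies to $G$ and gives

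$$
|\delta_t|^2\le\frac1D\sum_{i\in G}|R_i\cdot\delta_t|\le\frac{|G|}{N_s}(1+2\eta)|\delta_t|+o(1).
$$

Using (3), we obtain

$$
|\delta_t|\le\kappa'g,\qquad\kappa'=\kappa+3\eta<1.\tag{15}
$$

So $|\beta_t|\le2g$. Since $\Delta_t\ge0$, Lemma 1 and Cauchy–Schwarz imply

$$
\langle|w|^2\rangle\le Cg^2,\qquad|\bar a|+|\bar p|\le Cg.\tag{16}
$$

**Step 2: the scores oscillate with at least a known amplitude.** Apply Lemma 2 with $k=1$, $\theta=1/2$ and $z_i=0$. Together with (F1), it shows that every possible bid has norm at least some $a_*>0$ independent of $P$.

Choose $t_0$ so that $e_t\le\min(\eta a_*,\eta^2/n_s)$ for $t\ge t_0$. Call a time $t$ *regular* if $t\ge t_0$ and $|w_t|,|w_{t+1}|\le\eta$. By (16), the fraction of irregular times is at most $Cg^2/\eta^2$.

Let $t$ be regular. Since $a_t=\gamma y_t-y_{t+1}$, there is an $l\in\{t,t+1\}$ with $|y_l|\ge a_*/2$. By (6), Lemma 4(a) and (F4),

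$$
|F_l|\ge\frac{\Psi(y_l)-e_l}{|y_l|}\ge1-C\eta.
$$

Now $(2-\rho)y_l=F_l+\beta_l+w_l$, and the norms of $y_t$ and $y_{t+1}$ differ by at most $\eta$. Therefore

$$
|y_{t+1}|\ge\frac{1-C\eta}{2-\rho}\qquad\text{at regular times}.\tag{17}
$$

**Step 3: a lower bound on $\langle\Delta\rangle$.** Write $\tilde\beta_t=\beta_t-\bar\beta$ and $\tilde w_t=w_t-\bar w$. Put $v_0=\langle|\tilde\beta|^2\rangle$ and $v_1=\langle\tilde\beta_t\cdot\tilde\beta_{t+1}\rangle$. In (12) choose

$$
x_t=\frac{\bar p}{2-\rho}-\frac{\tilde\beta_t}2,
$$

so that $|x_t|\le Cg$. At regular times, Lemma 4(b) and (17) give

$$
\Delta_t\ge p_t\cdot x_t-\frac{2-\rho}2|x_t|^2-C\eta g^2.
$$

At irregular times we use $\Delta_t\ge0\ge p_t\cdot x_t-Cg$. These times cost at most $Cg^3/\eta^2$ in the average, which is below $\eta g^2$ for large $n_s$. Hence

$$
\langle\Delta\rangle\ge\frac{|\bar p|^2}{2(2-\rho)}-\frac12\langle p\cdot\tilde\beta\rangle-\frac{2-\rho}8v_0-C\eta g^2.\tag{18}
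$$

**Step 4: inserting the bound into the sum rule.** In this step we absorb all $O(1/T)$ terms into $C\eta g^2$. By (5), $p_t=\gamma w_t-w_{t+1}-\beta_t-\beta_{t+1}$. Thus

$$
-\langle p\cdot\tilde\beta\rangle=\big\langle\tilde w_t\cdot(\tilde\beta_{t-1}-\gamma\tilde\beta_t)\big\rangle+v_0+v_1.
$$

Combining this with (8) and (18) gives $Q_0+Q_1\le C\eta g^2$, where

$$
\begin{aligned}
Q_0&=\frac{|\bar p|^2}{2(2-\rho)}+\frac\rho2|\bar w|^2+\bar\beta\cdot\bar w,\\
Q_1&=\Big\langle\frac\rho2|\tilde w_t|^2+\frac12\tilde w_t\cdot\big(\tilde\beta_{t-1}+(1+\rho)\tilde\beta_t\big)\Big\rangle+\frac{v_0+v_1}2-\frac{2-\rho}8v_0.
\end{aligned}
$$

By (9),

$$
Q_0=\frac4{\rho(2-\rho)}\Big[\Big|\bar a-\frac{2+\rho}4\bar\beta\Big|^2-\frac{(2-\rho)^2}{16}|\bar\beta|^2\Big].
$$

Complete the square in $\tilde w_t$ and use $v_1\le v_0$. This gives

$$
\begin{aligned}
Q_1&\ge-\frac{\big(1+(1+\rho)^2\big)v_0+2(1+\rho)v_1}{8\rho}+\frac{v_0+v_1}2-\frac{2-\rho}8v_0\\
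&=-\frac{v_0+\gamma v_1}{4\rho}\ge-\frac{2-\rho}{4\rho}v_0.
\end{aligned}
$$

Since $|\bar\beta|^2+v_0=\langle|\beta|^2\rangle$, the mean bid is confined to a ball:

$$
\Big|\bar a-\frac{2+\rho}4\bar\beta\Big|^2\le\frac{(2-\rho)^2}{16}\langle|\beta|^2\rangle+C\eta g^2.\tag{19}
$$

**Step 5: the distance of this ball from the origin.** Define $r\ge0$ by $\langle|\beta|^2\rangle=r^2g^2$. By (15), $r\ge1-\kappa'$ and $\langle|\beta-B|^2\rangle\le\kappa'^2g^2$. Expanding the latter inequality gives

$$
|\bar\beta|\ge\frac{B\cdot\bar\beta}g\ge\frac g2(1+r^2-\kappa'^2).
$$

So (19) implies

$$
\frac{4|\bar a|}g\ge\frac{2+\rho}2(1+r^2-\kappa'^2)-(2-\rho)r-C\sqrt\eta.
$$

On $r\ge1-\kappa'$, the quadratic is smallest at $r=\max\{1-\kappa',(2-\rho)/(2+\rho)\}$. Its minimum is $2\rho(1-\kappa')$ in the first case and $(2+\rho)(\kappa_c^2-\kappa'^2)/2$ in the second. In both cases it equals $8\sqrt{h(\rho,\kappa')}$.

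Finally, (3) gives $H_T\ge|\bar a|^2/(4g^2)$ w.h.p. The theorem follows by taking $\eta$ small. ∎

### 5.3 An example at the critical scale

For a second group which may choose its rule, the scale $q\sim n_s^{-1/2}$ in Theorem 2 cannot be improved.

**Proposition 3.** *Fix $n_p>0$ and $\rho\in(0,1]$. Let $n_s$ be large, let $q=\sqrt{\pi/(2n_s)}$, and take initial scores as in Theorem 2. There are time-independent actions for the second group under which the game is delocalised and $H_T=O(n_s^{-1/2})$ w.h.p. for large $T$.*

*Proof.* Let $B_0=D^{-1}(2b+\sum_{i\le N_1}R_i)$ and $\hat B_0=B_0/|B_0|$. Let the second group play $s_i=-\operatorname{sgn}(R_i\cdot B_0)$, with $\operatorname{sgn}0=1$.

Deleting a pattern changes such an action only if $|R_i\cdot B_0|\le\|B_0\|_\infty$. By the central limit theorem this concerns a vanishing fraction of the group. The induction in Lemma 3 therefore still applies.

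Conditionally on $B_0$, let $f=\mathbb E[R_i\operatorname{sgn}(R_i\cdot B_0)]$ for a member $i$ of the second group. Then

$$
\|f\|_\infty\le\mathbb P\big(|R_i\cdot B_0|\le2\|B_0\|_\infty\big)\to0.
$$

By (F4), $f\cdot\hat B_0=\psi(\hat B_0)\to c_1$ and $|f|^2\le\psi(f)\le c_1|f|+o(1)$. Hence $|f-c_1\hat B_0|\to0$.

We have $\beta=B_0+D^{-1}\sum_{N_1<i\le N_s}(1+s_i)R_i$. Its conditional mean is $(|B_0|-q)\hat B_0+o(1)$. This has norm $O(q^2)$, because $|B_0|^2\to q^2(1-q+4n_p/n_s)$.

The summands are conditionally independent sub-Gaussian vectors. So w.h.p. $\beta$ lies within $C\sqrt{qN_sP}/D=O(q^{3/2})$ of its mean. Thus $|\beta|^2=O(q^3)$.

Since $\beta$ is constant in time, Lemma 1 and $\langle|w|^2\rangle\ge|\bar w|^2$ give $|\bar a|^2\le\beta\cdot\bar a+O(1/T)$. By (3), $H_T=O(n_sq^3)=O(n_s^{-1/2})$ for large $T$. ∎

Over all delocalised rules, the value of $q^2n_s$ at which the predictability floor disappears therefore lies between $4\pi\rho/(2+\rho)^2$ and $\pi/2$. At $\rho=1$ the ratio of these two constants is $8/9$.

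## 6. Concluding remarks

In the conventional batch GCMG with producers and $\varepsilon=0$, uniform memory loss forces a predictability of order at least $\rho^2$ on every trajectory. This confirms the first conclusion of [7] for the original game. Under the assumptions of Theorem 2, the spherical value $\rho^2/16$ is a lower bound in the crowded limit. The spherical model, however, overstates what a small group with perfect memory can achieve: the fraction needed is at least of order $n_s^{-1/2}$.

Several questions are not settled here. We have not shown that the conventional game attains $\rho^2/16$, nor that the constant in (14) is optimal. Proposition 3 concerns a group which chooses its actions freely, and does not locate the transition for agents with perfect memory. Finally, the sum rule uses batch updating, an odd decision rule and a common rate for the forgetful agents. On-line dynamics, $\varepsilon\ne0$ and general distributions of memory-loss rates would need further ideas.
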